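# A Two-Thirds Law for Certifiably Robust Interpretation

Claude

*Autonomous unpublished manuscript*

## Abstract

Levine, Singla and Feizi (2019) certify how many of the $K$ most salient features of a smoothed saliency map survive an $L_2$ attack. We determine, up to universal constants, how far such guarantees can be improved. On Gaussian inputs, or inputs drawn from a Lipschitz generative model, every interpretation method that depends substantially on its input loses at least of order $\min\{K,\theta,\theta^{2/3}\}$ features on average. Here $\theta$ is $K$ times a normalized attack radius. The bound is sharp at every radius, and Sparsified SmoothGrad attains it on a one-hidden-layer network. The certificate of Levine et al., however, must concede of order $\min\{K,\theta\}$ features, for every network and smoothing variance. Thus, when $m$ features may be lost, the best certified radius can be improved by a factor of order $\sqrt m$, and by no more. We also prove a version of this last limit at individual inputs, with no assumption on the data.

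## 1 Introduction

### 1.1 Motivation

Small perturbations can change a saliency map without changing the prediction (Ghorbani et al., 2019). Levine et al. (2019) proposed a certified defense, Sparsified SmoothGrad, which averages the indicator of the largest gradient entries over Gaussian noise. A gap between two order statistics of this average guarantees a minimum *top-$K$ overlap* between the clean and attacked maps.

Their experiments suggest that the certificate is loose at large radii. One could respond with a sharper analysis, another saliency method, or a better-trained network. We ask how much all three together can gain.

For classification, Gaussian isoperimetry gives a sharp limit on robustness (Fawzi et al., 2018). Applied to an explanation, it shows that each individual feature is easy to remove. But different features may need different perturbations, and the attacker gets only one. A limit on top-$K$ overlap must count the features that can be removed *simultaneously*.

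### 1.2 Proposed Approach and Main Contributions

Let $R^*(x,K)$ be the smallest top-$K$ overlap produced by a perturbation of $x$ of norm at most $\rho$. A constant explanation is perfectly robust, so any limit must involve dependence on the input. We measure this by the *chance overlap* $\kappa$: the expected fraction of top-$K$ features shared by two independent inputs.

**Theorems 1 and 2 (informal).** *Let $X\sim\mathcal N(0,s^2I)$, $\kappa\le 1/2$ and $\theta=K(\rho/s)\sqrt{\ln(1/\kappa)}$. Over all networks and interpretation methods with chance overlap at most $\kappa$,*
$$\inf\ \mathbb E\,[K-R^*(X,K)]\ \asymp\ \min\{K,\ \theta,\ \theta^{2/3}\}.$$

Theorem 3 shows that the certificate of Levine et al. instead obeys a linear law. For example, take $K=n/4$, $\kappa=1/4$ and $\rho=s$. The best method then loses $\Theta(n^{2/3})$ features, while their certificate always concedes $\Omega(n)$. Theorem 4 shows that their procedure is nevertheless competitive, input by input, with any method that is robust on noisy copies of the input.

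The proof has two steps. First, an argument with random signs turns robustness to attacks of size $\rho$ with loss $m$ into stability under Gaussian noise of standard deviation about $\rho/\sqrt m$, in any dimension. This stability can fail on rare inputs, which might account for all the variation of the explanation. The second step handles them through a Poincaré inequality with exponent $1/2$.

The closest earlier bound is that of Fawzi et al. (2018), which covers $K=1$. The exponent $2/3$ is known for one particular family of maps, the sign patterns of random hyperplanes (Oymak and Recht, 2015; Dirksen et al., 2022). We show that no map does better. Our second step uses the obstacle method of Ouyang et al. (2026), which Chen et al. (2026) adapted to Gaussian space. Appendix A contains the proofs, and Appendix B discusses other work.

## 2 Limits of Robust Interpretation

### 2.1 Notation

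An *interpretation method* is a Borel map $S$ assigning to each input $x$ a set of $K$ out of $n\ge2K$ features. A saliency map defines one through its $K$ largest entries, with ties broken by index. Let $f(x)\in\{0,1\}^n$ be the indicator of $S(x)$. Define
$$D(x,\tilde x)=|S(x)\setminus S(\tilde x)|=\tfrac12\|f(x)-f(\tilde x)\|_1,$$
$$\ell_\rho(x)=\max_{\|\tilde x-x\|\le\rho}D(x,\tilde x)=K-R^*(x,K).$$
We call $\ell_\rho$ the *loss*.

For a function $h$, write $\bar h(x)=\mathbb E\,h(x+\epsilon)$ with $\epsilon\sim\mathcal N(0,\sigma^2I)$. The $i$-th largest entry of $v$ is $v_{[i]}$. Unmarked norms are Euclidean or Frobenius. The standard Gaussian measure is $\gamma$, and $\Phi$ and $\varphi$ are the standard normal cdf and density. The letters $c,C$ denote positive universal constants, which may change between occurrences.

**Definition 2.1.** A random input has *scale $s$* if $X=G(Z)$, where $Z$ is a standard Gaussian vector of any dimension and $G$ is $s$-Lipschitz.

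Examples are $\mathcal N(x,s^2I)$, the uniform distribution on $[0,1]^n$ (with $s=1/\sqrt{2\pi}$), and the output of a Lipschitz generator.

**Definition 2.2.** Let $X'$ be an independent copy of $X$, and let $p_i=\Pr[i\in S(X)]$. Set
$$\kappa=\frac{\mathbb E|S(X)\cap S(X')|}{K}=\frac1K\sum_ip_i^2,\qquad \theta=K\,\frac\rho s\sqrt{\ln\frac1\kappa}.$$

### 2.2 Lower Bound for Every Method

**Theorem 1.** *Let $X$ have scale $s$, and let $S$ be any interpretation method with $\kappa\le1/2$. For every $\rho>0$,*
$$\mathbb E\,[K-R^*(X,K)]\ \ge\ c\,\min\{K,\ \theta,\ \theta^{2/3}\}.$$
*This remains true if the attacked input must lie in the range of $G$.*

The theorem bounds true robustness, so it also limits every sound certificate. If a classifier is constant on the range of $G$, as one hopes for a class-conditional generator, the attack preserves the label. Thus even perfect classification robustness does not prevent this loss. Levine et al. observed a related phenomenon for adversarially trained classifiers.

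The theorem also applies around a single image $x$. Take $G(z)=x+\sigma z$, and let $S$ select the $K$ gradient entries of largest magnitude. Then $(p_i)$ is the Sparsified SmoothGrad map at $x$, up to the treatment of ties. Its norm therefore certifies a minimum *vulnerability* of the unsmoothed explanation on noisy copies of $x$.

At larger radii, almost every input is vulnerable.

**Corollary 1.** *In the setting of Theorem 1, suppose $\rho\ge Cs\sqrt{\ln(2K)}$. With probability at least $1-e^{-\rho^2/(18s^2)}$,*
$$K-R^*(X,K)\ge c\min\{K,\theta^{2/3}\}.$$

### 2.3 Sparsified SmoothGrad Attains the Bound

Sparsified SmoothGrad with parameter $\tau$ is $\bar h$, where $h$ indicates the $\lceil\tau n\rceil$ gradient entries of largest magnitude.

**Theorem 2.** *Let $2K\le N\le n$ and $X\sim\mathcal N(0,s^2I_n)$. Let $S$ be the top-$K$ set of Sparsified SmoothGrad for the class score*
$$F(x)=\sum_{i=1}^N\ln(1+e^{x_i}),$$
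*with any $\sigma>0$ and $1\le\lceil\tau n\rceil<N$. Then $\kappa=K/N$, and for every $\rho>0$,*
$$\mathbb E\,[K-R^*(X,K)]\ \le\ C\min\{K,\ \theta,\ \theta^{2/3}\}.$$

To see where the exponent comes from, let $N=2K$ and $s=1$. The $m$ coordinates nearest the selection threshold lie about $m/K$ from it. Moving all of them across costs about $\sqrt m\cdot m/K$. Theorem 1 says that no arrangement of selection boundaries, however curved or correlated, is more than a constant factor harder to attack.

## 3 Limits of the Gap Certificate

For $h$ with values in $[0,1]^n$, the population certificate $R^{\rm cert}(x,K)$ of Levine et al. is the largest $i\le K$ such that
$$\Phi\Big(\Phi^{-1}\big(\bar h_{[i]}(x)\big)-\frac{2\rho}{\sigma}\Big)\ge\bar h_{[2K-i]}(x). \tag{3.1}$$
It is zero if there is no such $i$. We call it the *gap certificate*. Their empirical certificate is no larger whenever its confidence bounds hold.

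Another approach is to certify features one at a time. This gives at most $R^{\rm ind}(x,K)$, the number of features that belong to $S(\tilde x)$ for all $\|\tilde x-x\|\le\rho$.

**Theorem 3.** *Let $X$ have scale $s$. Let $S$ be the top-$K$ set of $\bar h$, for any measurable $h$ with values in $[0,1]^n$ and any $\sigma>0$. If $\kappa\le1/2$, then*
$$\mathbb E\,[K-R^{\rm cert}(X,K)]\ge c\min\{K,\theta\}.$$
*The same bound holds for $R^{\rm ind}$, for every method with $\kappa\le1/2$. Conversely, for $X\sim\mathcal N(0,s^2I_n)$ and $2K\le N\le n$, some $h$ has $\kappa=K/N$ and $\mathbb E[K-R^{\rm cert}(X,K)]\le1+C\theta$.*

Fix Gaussian inputs, $\kappa=K/N\le1/2$, and a tolerated average loss $m$ with $2\le m\le cK$. Theorems 1–3 determine the largest possible radius, optimized over networks and methods.

| Guarantee | Largest radius, up to constants |
|---|---|
| Gap certificate | $s\,m\,/\,\big(K\sqrt{\ln(1/\kappa)}\big)$ |
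| True top-$K$ robustness | $s\,m^{3/2}/\big(K\sqrt{\ln(1/\kappa)}\big)$ |

The ratio is $\sqrt m$, whatever the dimension. The same factor bounds the cost of certification at an individual input.

**Theorem 4.** *Let $S$ be any interpretation method, let $m\ge1$, and set $\sigma=\rho/(4\sqrt m)$. Let $\bar S$ be the top-$K$ set of the smoothed indicator $\bar f$. At every $x$ with $\mathbb E\,\ell_\rho(x+\epsilon)\le m$:*

1. *the gap certificate of $\bar f$ at radius $\rho/(8\sqrt m)$ is at least $K-Cm$;*
2. *$\mathbb E\,|\bar S(x)\setminus S(x+\epsilon)|\le Cm$.*

So if a method is robust on noisy copies of $x$, for whatever reason, sparsifying and smoothing it gives a nearby explanation whose robustness the gap certificate detects.

## 4 Conclusion

The optimal loss of top-$K$ overlap is of order $\min\{K,\theta,\theta^{2/3}\}$. Sparsified SmoothGrad can attain this rate, but its certificate falls short by a factor $\sqrt m$ in radius. Our lower bound establishes that attacks exist and does not give an efficient way to find them. We have not optimized the constants. Some assumption on the data is necessary in Theorem 1, since well-separated inputs admit explanations with no loss.

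## A Proofs

Throughout, $Z$ and $Z'$ are standard Gaussian vectors. The superlevel sets of $\ell_\rho$ are projections of Borel sets, so they are Lebesgue measurable. We use four known facts.

- **(F1) Isoperimetry** (Borell, 1975; Sudakov and Tsirelson, 1978). If $\gamma(A)=\Phi(\alpha)$, the open $r$-neighborhood of $A$ has measure at least $\Phi(\alpha+r)$.
- **(F2) Hypercontractivity** (Nelson, 1973). If $Z=Y+\sqrt a\,Z'$, with $Y\sim\mathcal N(0,(1-a)I)$ independent of $Z'$, then $\|\mathbb E[g(Z)\mid Y]\|_{L^2}\le\|g(Z)\|_{L^{2-a}}$.
- **(F3) The $L^1$ Poincaré inequality** (Pisier, 1986). For Lipschitz $g$, $\mathbb E|g(Z)-\mathbb Eg(Z)|\le\sqrt{\pi/2}\,\mathbb E\|\nabla g(Z)\|$.
- **(F4)** (Levine et al., 2019, Lemma 1). For $g$ with values in $[0,1]$, the function $\sigma\Phi^{-1}(\bar g)$ is $1$-Lipschitz, unless $\bar g\equiv0$ or $\bar g\equiv1$.

We also use the function $\psi(p)=3p^2-2p^3$. On $[0,1]$ it satisfies
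$$0\le\psi(p)\le\min\{1,2p\},\qquad \psi'(p)=6p(1-p),\qquad|\psi(p)-p|\le p(1-p). \tag{A.1}$$

### A.1 Proof of Theorem 1

We need four lemmas. The first passes from adversarial robustness to stability under noise.

**Lemma 1.** *Let $\rho\ge4\sigma$, $\ell=\ell_\rho$ and $V=\sum_i\bar f_i(1-\bar f_i)$. For every $x$ and every unit vector $e$,*
$$\text{(a)}\ \ \sum_i|\langle\nabla\bar f_i(x),e\rangle|\le\frac{10\,\bar\ell(x)}\sigma,\qquad\text{(b)}\ \ V(x)\le C\Big(\bar\ell(x)+\frac{\sigma^2}{\rho^2}\,\bar\ell(x)^2\Big).$$

*Proof.* Translate and rescale so that $x=0$, $\sigma=1$ and $\rho\ge4$. Write $\bar\ell=\mathbb E\,\ell(Z)$. For $w\in\{\pm1\}^n$ let $F_w=\langle w,f\rangle$, so that $|F_w(z)-F_w(z')|\le2D(z,z')$.

(a) For a suitable $w$, the left side equals $\mathbb E[\langle Z,e\rangle F_w(Z)]$. Restrict to a line parallel to $e$, parametrized by $t=\langle z,e\rangle$. For integers $j\ge0$, let $\omega_j$ be the oscillation of $F_w$ on $[j,j+1]$. Then $\omega_j\le4\ell(t)$ for all $t\in[j-1,j]$. Also $\varphi(j)\le\frac54\int_{j-1}^j\varphi$. Hence
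$$\int_0^\infty t\,|F_w(t)-F_w(0)|\,\varphi(t)\,dt\le\sum_{j\ge0}\omega_j\varphi(j)\le5\int_{\mathbb R}\ell\,\varphi .$$
The negative half-line satisfies the same bound. Since $\int t\varphi(t)\,dt=0$, averaging over lines gives (a).

(b) Let $Z,Z'$ be independent, so that $V(0)=\mathbb E\,D(Z,Z')$. Fix $k>4\bar\ell$. The set $\mathcal G=\{\ell\le k\}$ has measure at least $3/4$.

Let $\mu$ be a median of $F_w(Z)$. A point of $\mathcal G$ with $F_w>\mu+2k$ is at distance at least $\rho$ from $\{F_w\le\mu\}$. By (F1), such points have measure at most $\frac12e^{-\rho^2/2}$. The same holds for points of $\mathcal G$ with $F_w<\mu-2k$. So for every $w$,
$$\Pr\big[Z,Z'\in\mathcal G,\ F_w(Z)-F_w(Z')>4k\big]\le e^{-\rho^2/2}. \tag{A.2}$$

Now fix $z,z'$ with
$$D=D(z,z')>D_0:=8k+1536\,k^2/\rho^2,$$
and draw $w$ uniformly. Then $F_w(z)-F_w(z')$ is a sum of $2D$ independent signs. Split them into $b=\min\{D,\lfloor\rho^2/12\rfloor\}$ blocks, each of size at least $D/b$.

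By the Paley–Zygmund inequality and symmetry, a sum of $j$ signs is at least $\sqrt j/2$ with probability at least $3/32>e^{-3}$. So the total is at least $\sqrt{bD}/2$ with probability at least $e^{-3b}\ge e^{-\rho^2/4}$. Since $\lfloor\rho^2/12\rfloor\ge\rho^2/24$, the choice of $D_0$ gives $\sqrt{bD}/2>4k$. Averaging (A.2) over $w$ therefore yields
$$\Pr\big[Z,Z'\in\mathcal G,\ D(Z,Z')>D_0\big]\le e^{-\rho^2/4}<\tfrac1{16}.$$
Thus $\Pr[D(Z,Z')\le D_0]\ge\frac9{16}-\frac1{16}=\frac12$. Choose $z_0$ so that $H=D(\cdot,z_0)$ satisfies $\Pr[H(Z)\le D_0]\ge1/2$.

It remains to control the tail of $H$. For $a\ge D_0$, the set $\{H\le a\}$ has measure $\Phi(\alpha)$ with $\alpha\ge0$. Since $\Phi(-\alpha-\rho)\le\frac12\Phi(-\alpha)$, (F1) shows that at least half of the measure of $\{H>a\}$ lies within distance $\rho$ of this set. At those points $H-\ell\le a$. Hence
$$\Pr[H>a]\le2\Pr[H-\ell\le a<H].$$
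Integrating over $a\ge D_0$ gives $\mathbb EH\le D_0+2\bar\ell$. The triangle inequality gives $V(0)\le2\,\mathbb EH$. Now let $k\downarrow4\bar\ell$. ∎

The next lemma concerns the Gaussian divergence $\delta\xi(z)=\langle z,\xi(z)\rangle-\operatorname{div}\xi(z)$. Its proof is a matrix-valued form of the argument of Ouyang et al. (2026) and Chen et al. (2026), included for completeness.

**Lemma 2.** *Let $\xi:\mathbb R^d\to\mathbb R^d$ be smooth and bounded, with bounded derivatives and $\mathbb E\,\xi(Z)=0$. Then*
$$\mathbb E\,|\delta\xi(Z)|^{1/2}\le4\big(\mathbb E\|\nabla\xi(Z)\|\big)^{1/2}.$$

*Proof.* Let $\mathcal L=z\cdot\nabla-\Delta$, which multiplies Hermite polynomials of degree $q$ by $q$. For matrix fields define
$$\delta^2U=\sum_{i,j}(z_i-\partial_i)(z_j-\partial_j)U_{ij},\qquad\mathcal T=\delta^2(\mathcal L+1)^{-1}.$$
The operator $\delta^2$ is the adjoint of the Hessian. It maps degree $q$ to degree $q+2$ with squared norm $(q+1)(q+2)$. Hence $\mathcal T$ is bounded on $L^2(\gamma)$, with squared norm at most $2$.

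If $\xi$ has pure degree $q\ge1$, then $\nabla\xi$ has degree $q-1$ and $\delta^2\nabla\xi=\delta\mathcal L\xi=q\,\delta\xi$. Summing over degrees, our field satisfies $\delta\xi=\mathcal TA$ with $A=\nabla\xi$.

Fix $\lambda>0$. On matrix fields in $W^{1,2}(\gamma)$, the functional
$$\mathbb E\Big[\tfrac12\|\nabla U\|^2+\tfrac12\|U\|^2+\lambda\|U\|-\langle A,U\rangle\Big]$$
is continuous, strictly convex and coercive. Let $U$ be its minimizer, and let $\Omega=\{U\ne0\}$. The optimality condition is
$$(\mathcal L+1)U=A-B,\qquad\|B\|\le\lambda\ \text{ a.e.},\qquad B=\lambda U/\|U\|\ \text{ on }\Omega. \tag{A.3}$$
Since $A-B\in L^2(\gamma)$, Hermite expansion gives $U\in W^{2,2}(\gamma)$. The gradient of a Sobolev function vanishes almost everywhere on its zero set. Applying this twice, the first and second derivatives of $U$ vanish almost everywhere outside $\Omega$. So almost everywhere outside $\Omega$,
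$$B=A\qquad\text{and}\qquad\mathcal TA-\mathcal TB=\delta^2U=0 .$$

Test (A.3) against $U/\sqrt{\|U\|^2+\eta^2}$. This test function is the gradient of a convex function evaluated at $U$, and its inner product with $U$ is nonnegative. So the left side contributes a nonnegative amount. Letting $\eta\to0$ gives
$$\lambda\gamma(\Omega)\le\mathbb E[\|A\|1_\Omega].$$
It follows that $\mathbb E\|B\|\le\mathbb E\|A\|$. By Chebyshev's inequality and $\|B\|\le\lambda$,
$$\Pr[|\delta\xi|>\lambda]\le\gamma(\Omega)+\frac{2\,\mathbb E\|B\|^2}{\lambda^2}\le\frac{3\,\mathbb E\|A\|}\lambda .$$
Integrating this tail bound gives $\mathbb E|\delta\xi|^{1/2}\le2(3\,\mathbb E\|A\|)^{1/2}$. ∎

We now prove the Poincaré inequality. The quantity $J$ below lets each coordinate use its own direction, while $Q$ forces one common direction. Only $Q$ needs a first moment.

**Lemma 3.** *Let $u:\mathbb R^d\to[0,1]^n$ be smooth with bounded derivatives, and suppose $\|u\|^2\le2K$ everywhere. Put*
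$$J=\sum_i\|\nabla u_i\|,\qquad Q=\max_{\|e\|=1}\sum_i|\langle\nabla u_i,e\rangle|.$$
*Then, under $\gamma$,*
$$\mathbb E\|u-\mathbb Eu\|^2\le C\sqrt K\,\Big(\mathbb E\sqrt J+\sqrt{\mathbb EQ}\Big).$$

*Proof.* We first bound the linear part of $u$. Let $\nu_i=\mathbb E[Zu_i(Z)]=\mathbb E\nabla u_i$, so that $\|\nu_i\|\le1$. Define
$$W=\sum_i\|\nu_i\|^2,\qquad\xi=\sum_i(u_i-\mathbb Eu_i)\,\nu_i,\qquad H=\langle Z,\xi(Z)\rangle .$$
Then $\mathbb EH=W$. Cauchy–Schwarz gives $H^2\le8K\sum_i\langle\nu_i,Z\rangle^2$, so $\mathbb EH^2\le8KW$. Hölder's inequality gives $W\le(\mathbb E|H|^{1/2})^{2/3}(\mathbb EH^2)^{1/3}$. Therefore
$$W\le\sqrt{8K}\;\mathbb E|H|^{1/2}.$$

Next, $H=\operatorname{div}\xi+\delta\xi$ and $|\operatorname{div}\xi|\le J$. We also have $\|\nabla\xi\|\le\sqrt{\pi/2}\,Q$ pointwise, by the little Grothendieck inequality. To check this, let $g$ be standard Gaussian and put $w_i=\|\nu_i\|\operatorname{sign}\langle g,\nu_i\rangle\in[-1,1]$. Then $\mathbb E[gw_i]=\sqrt{2/\pi}\,\nu_i$, and Bessel's inequality gives
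$$\frac2\pi\Big\|\sum_i\nu_i\nabla u_i^{\top}\Big\|^2\le\mathbb E_g\Big\|\sum_iw_i\nabla u_i\Big\|^2\le Q^2 .$$
Lemma 2 now yields
$$W\le C\sqrt K\,\Big(\mathbb E\sqrt J+\sqrt{\mathbb EQ}\Big). \tag{A.4}$$

For $0<t<1$, let $W_t(y)$ be the quantity $W$ for the map $z\mapsto u(\sqrt{1-t^2}\,y+tz)$. This substitution multiplies $J$ and $Q$ by $t$. So (A.4) and Jensen's inequality give
$$\mathbb E\,W_t(Z')\le C\sqrt{Kt}\,\Big(\mathbb E\sqrt J+\sqrt{\mathbb EQ}\Big).$$
Let $a_q$ be the squared $L^2$ norm of the degree-$q$ Hermite component of $u$. Then $\mathbb E\,W_t(Z')=t^2\sum_{q\ge1}q(1-t^2)^{q-1}a_q$, and hence
$$\mathbb E\|u-\mathbb Eu\|^2=\sum_{q\ge1}a_q=2\int_0^1\mathbb E\,W_t(Z')\,\frac{dt}t .$$
The lemma follows because $t^{-1/2}$ is integrable on $(0,1)$. ∎

The last lemma says that small chance overlap forces sensitivity to noise. For $\kappa\le1/2$, define $t_\kappa>0$ by
$$t_\kappa^2=\frac{\ln2}{2\ln(1/\kappa)}\le\frac12 .$$

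**Lemma 4.** *Let $S$ have chance overlap $\kappa\le1/2$ under $\gamma$. Write $Z=Y+\sqrt a\,Z'$ as in (F2), with $t_\kappa^2\le a\le1$. Every measurable $v$ satisfies $\mathbb E\|f(Z)-v(Y)\|^2\ge K/7$.*

*Proof.* The minimum over $v$ is $K-\sum_i\mathbb E\big[\mathbb E[f_i(Z)\mid Y]^2\big]$. By (F2), and then Jensen's inequality with weights $p_i/K$, the sum is at most
$$\sum_ip_i^{2/(2-a)}\le\sum_ip_i^{1+a/2}\le K\kappa^{a/2}\le2^{-1/4}K<\tfrac67K .\qquad∎$$

**Proof of Theorem 1.** Replace $S$ by $S\circ G$ and $\rho$ by $\rho/s$. This preserves $\kappa$ and $\theta$. A latent attack of size $\rho/s$ gives an input attack of size at most $\rho$ within the range of $G$. So we may assume $X=Z$ and $s=1$.

Let $m=\mathbb E\,\ell_\rho(Z)$, and smooth at the level
$$\sigma=\min\Big\{\frac12,\ \frac{\rho}{4\sqrt{1+m}}\Big\}.$$
Write $Z=Y+\sigma Z_2$ and $Y=Y_0+t_\kappa Z_1$. Here $Z_1,Z_2$ are standard Gaussian, $Y_0\sim\mathcal N(0,(1-t_\kappa^2-\sigma^2)I)$, and all three are independent. Then $\mathbb E\,\bar\ell(Y)=m$.

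Lemma 1(b) gives $\sqrt V\le C\big(\sqrt{\bar\ell}+\bar\ell/\sqrt{1+m}\big)$. Since also $V\le K$,
$$\mathbb E\sqrt{V(Y)}\le C\sqrt m,\qquad\mathbb E\,V(Y)\le C\sqrt{Km}. \tag{A.5}$$

Put $u_i=\psi(\bar f_i)$. By (A.1), Lemma 1(a) and $\|\nabla\bar f_i\|\le1/\sigma$,
$$\|u\|^2\le2K,\qquad J\le6V/\sigma,\qquad Q\le15\,\bar\ell/\sigma .$$
Apply Lemma 3 to $z\mapsto u(Y_0+t_\kappa z)$ and average over $Y_0$. With (A.5) and Jensen's inequality, this gives
$$\mathbb E\big\|u(Y)-\mathbb E[u(Y)\mid Y_0]\big\|^2\le C\sqrt{Km\,t_\kappa/\sigma}.$$
By (A.1) and (A.5), we also have
$$\mathbb E\|f(Z)-u(Y)\|^2=\mathbb E\,V(Y)+\mathbb E\|\bar f(Y)-u(Y)\|^2\le2\,\mathbb E\,V(Y)\le C\sqrt{Km}.$$
Apply Lemma 4 to the function $\mathbb E[u(Y)\mid Y_0]$ of $Y_0$, with $a=t_\kappa^2+\sigma^2$. The last two displays give
$$K/7\le C\sqrt{Km}+C\sqrt{Km\,t_\kappa/\sigma}.$$
Therefore $m\ge cK\min\{1,\sigma/t_\kappa\}$.

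If $\sigma=1/2$ or $\sigma\ge t_\kappa$, then $m\ge cK$. Otherwise $m\sqrt{1+m}\ge cK\rho/t_\kappa\ge c\theta$. This gives $m\ge c\theta$ when $m\le1$, and $m\ge c\theta^{2/3}$ when $m>1$. ∎

### A.2 Proof of Corollary 1

Again assume $X=Z$ and $s=1$. Put $r=\rho/3$ and $M=\min\{K,\theta^{2/3}\}$. For $C$ large enough we have $\theta\ge3$. So $M\ge1$, and Theorem 1 gives $\mathbb E\,\ell_r\ge c_1M$ for a universal $c_1>0$.

Let $k=c_1M/5$, and suppose that $\Pr[\ell_\rho\le k]>\Phi(-r)$. By (F1), the $2r$-neighborhood of $\{\ell_\rho\le k\}$ has measure at least $\Phi(r)$. On this neighborhood $\ell_r\le2k$, by the triangle inequality for $D$. Thus
$$c_1M\le\mathbb E\,\ell_r\le\tfrac25c_1M+Ke^{-r^2/2}.$$
For $C$ large enough the last term is at most $c_1/2$, a contradiction. Hence $\Pr[\ell_\rho\le k]\le\Phi(-r)\le e^{-\rho^2/18}$. ∎

### A.3 Proof of Theorem 2

*Identifying the explanation.* For $i\le N$, $\partial_iF$ is the same positive, strictly increasing function of $x_i$. The other derivatives vanish. So $\bar h_i(x)$ is the probability that $i$ is among the $\lceil\tau n\rceil$ largest of the first $N$ coordinates of $x+\epsilon$. It is positive exactly when $i\le N$.

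Suppose $x_i>x_j$ with $i,j\le N$. Swapping coordinates $i$ and $j$ maps the event "$j$ is selected and $i$ is not" onto the reverse event, and strictly increases the density of $x+\epsilon$. These events have positive probability, so $\bar h_i(x)>\bar h_j(x)$. Thus $S(x)$ indexes the $K$ largest of $x_1,\dots,x_N$, and $\kappa=K/N$.

*Counting coordinates near the threshold.* Rescale so that $s=1$, and take order statistics among the first $N$ coordinates. Let $A=X_{[K+1]}$, and let $M(\eta)$ count the coordinates in $(A,A+\eta]$.

Given $A$, the $K$ larger coordinates are distributed as independent standard normals conditioned to exceed $A$. Their density is at most $1+A_+$, by the bound $\varphi(a)\le(1+a)\Phi(-a)$ for $a\ge0$. Markov's inequality gives $\Pr[A>a]\le N\Phi(-a)/K$, so $\mathbb EA_+\le\sqrt{2\ln(N/K)}+1$. Hence
$$\mathbb E\,M(\eta)\le CK\eta\sqrt{\ln(N/K)}. \tag{A.6}$$

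*Bounding the loss.* Suppose an attack removes at least $2r-1$ features, for an integer $r\ge1$. At least $r$ of them have rank at most $K+1-r$. Pair these with distinct entering features. In each pair the attack closes a gap of at least $\Delta=X_{[K+1-r]}-A$, which costs at least $\Delta^2/2$ in squared norm.

So $\Delta\le\rho\sqrt{2/r}$, and therefore $M(\rho\sqrt{2/r})\ge r$. By (A.6) and Markov's inequality,
$$\Pr[\ell_\rho(X)\ge2r-1]\le C\theta\,r^{-3/2}.$$
Consequently
$$\mathbb E\,\ell_\rho(X)\le2\sum_{r\ge1}\min\{1,C\theta r^{-3/2}\}\le C\min\{\theta,\theta^{2/3}\}.$$
Finally, $\ell_\rho\le K$ always. ∎

### A.4 Proof of Theorem 3

Let $j(x)$ denote $K-R^{\rm cert}(x,K)$ or $K-R^{\rm ind}(x,K)$. In both cases we construct $(2/\rho)$-Lipschitz functions $v_i$, with values in $[0,1]$, such that
$$\|v(x)-f(x)\|_1\le2j(x). \tag{A.7}$$

*Construction for $R^{\rm ind}$.* Take $v_i(x)=\min\{1,\operatorname{dist}(x,\{f_i=0\})/\rho\}$. This differs from $f_i(x)$ only if $i\in S(x)$ and some attack removes $i$.

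*Construction for $R^{\rm cert}$.* Put $z_i=\sigma\Phi^{-1}(\bar h_i)$. By (F4), each $z_i$ is $1$-Lipschitz or identically infinite. Since $\kappa\le1/2$, the map $S$ is not constant. So fewer than $K$ of the $z_i$ equal $+\infty$, and more than $K$ exceed $-\infty$.

Let $\beta(x)$ be the smallest real number for which the values
$$v_i(x)=\min\Big\{1,\ \Big(\frac{z_i(x)-\beta(x)}\rho\Big)_+\Big\}$$
sum to $K$. It exists by continuity and monotonicity of the sum in $\beta$. Changing each finite $z_i$ by at most $\eta$ changes $\beta$ by at most $\eta$. So $\beta$ is $1$-Lipschitz, and each $v_i$ is $(2/\rho)$-Lipschitz.

Since $v$ and $f$ both sum to $K$,
$$\tfrac12\|v-f\|_1=\sum_{i\in S}(1-v_i)=\sum_{i\notin S}v_i .$$
If $j=K$, (A.7) is immediate. Otherwise (3.1) gives $z_{[K-j]}-2\rho\ge z_{[K+j]}$. If $\beta\le z_{[K-j]}-\rho$, the top $K-j$ entries of $v$ equal $1$, and the first sum is at most $j$. If not, then $\beta>z_{[K+j]}$, and the second sum is at most $j$. This proves (A.7).

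*Lower bound.* Compose all functions with $G$, and put $u_i=\psi(v_i)$. By (A.7), $\sum_iv_i(1-v_i)\le2j$. So (A.1) gives
$$\|u-f\|_1\le4j,\qquad\sum_i\|\nabla u_i\|\le24\,sj/\rho\quad\text{a.e.}$$
Write $Z=Y+t_\kappa Z'$. Apply Lemma 4, and then (F3) to each $u_i$ conditionally on $Y$:
$$\frac K7\le\mathbb E\big\|f-\mathbb E[u\mid Y]\big\|^2\le\mathbb E\big\|f-\mathbb E[u\mid Y]\big\|_1\le\Big(4+\frac{Cs\,t_\kappa}\rho\Big)\mathbb E\,j .$$
Hence $\mathbb E\,j\ge c\min\{K,\theta\}$.

*Upper bound.* Rescale so that $s=1$. Take $h_i=1[x_i>0]$ for $i\le N$, and $h_i=0$ otherwise. Then $z_i=x_i$ for $i\le N$, and $\kappa=K/N$.

With $M$ as in Appendix A.3, put $j=1+M(2\rho)$. If $j<K$, then $X_{[K-j]}>A+2\rho\ge X_{[K+j]}+2\rho$, so (3.1) holds with $i=K-j$. In all cases $K-R^{\rm cert}\le1+M(2\rho)$, and (A.6) completes the proof. ∎

### A.5 Proof of Theorem 4

Lemma 1(b) gives $V(x)\le C_1m$ for a universal $C_1$. Let $p=\bar f(x)$, whose entries sum to $K$. Put
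$$\eta=\mathbb E\,|\bar S(x)\setminus S(x+\epsilon)|=\sum_{i\in\bar S(x)}(1-p_i)=\sum_{i\notin\bar S(x)}p_i .$$
The set $\bar S(x)$ maximizes $\sum_{i\in A}p_i$ over sets $A$ of size $K$. Hence
$$\sum_{i\in\bar S(x)}p_i\ge\mathbb E\langle p,f(x+\epsilon)\rangle=\|p\|^2 .$$
So $\eta\le K-\|p\|^2=V(x)\le C_1m$, which is the second claim.

Let $j=\lceil4C_1m\rceil$. If $j\ge K$, the first claim is trivial. Otherwise the two expressions for $\eta$ give $p_{[K-j]}\ge3/4$ and $p_{[K+j]}\le1/4$. Since $\Phi^{-1}(3/4)-\Phi^{-1}(1/4)>1$, condition (3.1) holds with $i=K-j$ at radius $\sigma/2=\rho/(8\sqrt m)$. ∎

## B Related Works

Liu et al. (2021) obtain tighter top-$K$ certificates through Rényi differential privacy, and Anani et al. (2025) certify sparsified attributions pixel by pixel. Mohapatra et al. (2020) and Levine et al. (2020) strengthen smoothing certificates with derivative information. Schuchardt et al. (2021) exploit the fact that one perturbation must attack many outputs at once. These works bound the robustness of a given model from below. Theorem 1 limits what any such technique can achieve for top-$K$ overlap, and Theorem 3 shows that attaining the limit requires treating features jointly.

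Fawzi et al. (2018), whose generative setting we adopt, and Shafahi et al. (2019) use isoperimetry to show that class labels can be changed. If the whole set $S(x)$ is regarded as a label, their results show that at least one feature can be changed, but not how many.

Fokkema et al. (2023) show that attributions providing recourse cannot always be continuous. Bilodeau et al. (2024) limit what can be inferred from complete, linear attributions. Both start from axioms relating the explanation to the model. Theorem 1 needs no such relation, since it assumes only that independent inputs receive substantially different explanations.
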